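# Vertex Cover has integrality gap 2 − (log(n/r))^(−Θ(1)) after r rounds of the Lasserre hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasserre hierarchy tightens the standard semidefinite program for Vertex Cover over many rounds. On $n$-vertex graphs its worst-case integrality gap is $2-o(1)$ after one round and $1$ after $n$ rounds. We determine, up to the value of an exponent, how the gap moves away from 2. There are absolute constants $c,C>0$ such that for all $1\le r\le n/2$ the gap after $r$ rounds lies between $2-6(\log(n/r))^{-1/C}$ and $2-c/\log(n/r)$. The lower bound on the gap is our main result. It says that a gap of $2-\epsilon$ survives $n/2^{\mathrm{poly}(1/\epsilon)}$ rounds, even on unweighted graphs of maximum degree $2^{\mathrm{poly}(1/\epsilon)}$, and $\epsilon$ may depend on $n$. In particular, every fixed improvement on the factor 2 needs linearly many rounds, and after $n^{0.99}$ rounds the gap is still $2-(\log n)^{-\Omega(1)}$. The lower bound is unconditional and also holds for the Lovász–Schrijver and Sherali–Adams hierarchies.

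**Key words.** vertex cover, integrality gap, Lasserre hierarchy, high-dimensional expanders

## 1. Introduction

In the Vertex Cover problem we are given a graph and seek a smallest set of vertices that touches every edge. A maximal matching gives a 2-approximation. Semidefinite programming (SDP) improves this by a vanishing amount: Karakostas [13] obtains $2-\Omega(1/\sqrt{\log n})$, and Halperin [11] obtains $2-\Omega(\log\log\Delta/\log\Delta)$ on graphs of maximum degree $\Delta$.

Lift-and-project hierarchies trade running time for accuracy, and one would like to know the rate of exchange. Georgiou, Magen, Pitassi, and Tourlakis [8] showed that a gap of $2-\epsilon$ survives $\Omega(\sqrt{\log n/\log\log n})$ rounds of the semidefinite Lovász–Schrijver system $LS_+$. They asked how the gap evolves after more rounds, and whether tight gaps hold in the stronger system of Lasserre [17]. Their instances are Frankl–Rödl graphs. Kauers et al. [14] later showed that, for each fixed value of the distance parameter, these graphs are solved by a constant number of Lasserre rounds.

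For linear programming, a gap of $2-\epsilon$ is known after $\Omega(n)$ rounds of $LS$ [23] and after $n^{\delta(\epsilon)}$ rounds of Sherali–Adams [6]. For Lasserre, Schoenebeck [22] proved a gap of $7/6-\epsilon$ after $\Omega(n)$ rounds, and Tulsiani [24] proved $1.36$ after $n^\delta$ rounds. The recent exponential lower bounds on formulation size in [25] also concern factors bounded away from 2.

Approximating Vertex Cover within $2-\epsilon$ was recently shown to be NP-hard, both directly [20] and through the Unique Games Theorem [21, 16]. These reductions do not locate the trade-off. The direct one raises the instance size to a power that grows with $1/\epsilon$, so a gap transferred through it would last for only $n^{\delta(\epsilon)}$ rounds. The route through unique games has a more basic limitation, since nearly satisfiable unique games can be approximately solved with $n^\delta$ rounds [1, 5]. Such results leave room for $n^{0.01}$ rounds to beat 2 by a constant. The known algorithms are much slower. Bansal et al. [4] achieve ratio $2-\epsilon$ in time $\exp(n/(1/\epsilon)^{\Omega(1/\epsilon)})$, and Manurangsi and Trevisan [19] use the Lasserre hierarchy to reduce this to $\exp(n/2^{\Omega(1/\epsilon^2)})$.

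We show that, within the hierarchy, this form of trade-off is the right one. Let $\mathrm{gap}(n,r)$ be the worst integrality gap of $r$ Lasserre rounds on $n$-vertex graphs. For absolute constants $c,C>0$ and all $1\le r\le n/2$ we prove

$$2-\frac{6}{(\log(n/r))^{1/C}}\;\le\;\mathrm{gap}(n,r)\;\le\;2-\frac{c}{\log(n/r)}. \tag{1}$$

The right inequality follows quickly from known ideas and is included for comparison. The left inequality is the contribution of this paper. We know of no published gap approaching 2 for linearly many rounds, even for $LS_+$. Our constant $C$ is large, and we do not determine the optimal exponent.

The outline of our graph comes from the direct reduction [20]. There a vertex is a sum of bounded weights on local labels, an independent set gives an odd Lipschitz function, and labels are read from its gradient. That reduction samples many constraints independently, and its analysis fixes most of them. To keep the size linear we sample the constraints from one face of a high-dimensional expander, in the spirit of [7, 3]. Fixing even one constraint then confines us to a small, satisfiable part of the instance. Our main technical step is a decoding argument that fixes no constraint. A second change replaces tables of weights by low-dimensional Gaussian vectors, which keeps the loss singly exponential in $\mathrm{poly}(1/\epsilon)$.

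**Organization of the paper.** Section 2 collects definitions and tools, and section 3 explains the argument informally. Section 4 proves the main theorem, and section 5 discusses what remains open. Three supporting lemmas and the right inequality of (1) are proved in the appendices.

## 2. Definitions, notation, and tools

Logarithms are to base 2, and constants in $O(\cdot)$ are absolute.

### 2.1. The Lasserre hierarchy

Let $G=(V,E)$, and let the Boolean variable $y_i$ indicate that vertex $i$ is *outside* the cover. A *level-$r$ solution* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2r$, taken modulo $y_i^2=y_i$, such that

1. $\tilde{\mathbb E}1=1$;
2. $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le r$;
3. $\tilde{\mathbb E}[y_iy_jf]=0$ whenever $ij\in E$ and $\deg f\le 2r-2$.

Its value is $\sum_i(1-\tilde{\mathbb E}y_i)$. The integrality gap is the minimum size of a cover divided by the least value of a solution. Level 1 is the standard SDP. Up to a constant shift in $r$, level $r$ is at least as strong as $r$ rounds of $LS_+$ or Sherali–Adams [18].

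### 2.2. Nearly independent coordinates

**Definition 1** (see [10]). A finitely supported random vector $x=(x_1,\dots,x_h)$ is *$\lambda$-product* if the following holds after conditioning on any values of any subset of the coordinates. For distinct remaining coordinates $i,j$ and all real functions $f,g$,
$$|\mathrm{Cov}(f(x_i),g(x_j))|\le\lambda\sqrt{\mathrm{Var}f(x_i)\,\mathrm{Var}\,g(x_j)}.$$

The complexes of Kaufman and Oppenheim [15] give sparse examples.

**Lemma 1.** *Let $k\ge3$ and $0<\lambda<1$. There are $D=(k/\lambda)^{O(k^3)}$ and integers $N_1<N_2<\cdots$, with $N_1\le D$ and $N_{i+1}\le DN_i$, such that for each $N=N_i$ there is a set $\mathcal F\subseteq V_1\times\dots\times V_k$ of "faces" with these properties. The parts $V_j$ are disjoint and have size $N$. Every vertex lies in at most $D$ faces. A uniform face is $\lambda$-product, and any two of its coordinates form a uniform edge of a regular bipartite graph between the two parts.*

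The next lemma is a robust relative of the Loomis–Whitney inequality. It says that a label which can be guessed without any one chosen coordinate can also be guessed without all of them.

**Lemma 2.** *Let $0<\tau<1$, and let $x=(x_1,\dots,x_h)$ be $\lambda$-product with $\lambda\le\tau^h/(2h^2)$. For each $i$ let $\Lambda_i(x)$ be a set of at most $L$ labels that does not depend on $x_i$. Then there is a fixed set $\Lambda$ of at most $4L\tau^{-2h}$ labels such that*
$$\Pr\Big[\bigcap_i\Lambda_i(x)\not\subseteq\Lambda\Big]\le\tau hL.$$

Both lemmas are proved in Appendix A.

### 2.3. Test systems

**Definition 2.** A *test system* with $T$ tests and alphabet $\Sigma$ consists of the following.

- A finite set $X$ of *configurations* $x=(x_1,\dots,x_{3T})$, with the uniform distribution. Coordinates $3t-2,3t-1,3t$ *belong to* test $t$.
- Three *slots* for each test. A slot $\sigma$ of test $t$ names a variable $\mathrm{var}_\sigma(x)$ that is determined by the coordinates of $t$. Different slots have disjoint ranges of variables.
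- For each test $t$, a nonempty set of accepted triples in $\Sigma^3$, also determined by the coordinates of $t$.

We write $\Omega(x)$ for the set of labelings of the $3T$ slots that all tests accept. The *value* of test $t$ is its largest acceptance probability under an assignment of labels to variables. Two configurations are *neighbors* if they differ in exactly one coordinate.

**Definition 3.** A *local solution of order $\kappa$* consists of finitely many unknowns called *seeds*, each with a finite range, together with the following data. Every variable receives a label that is a function of at most two seeds. There is a real linear functional $\tilde{\mathbb E}$ on functions of the seeds with $\tilde{\mathbb E}1=1$. Call a function *$\kappa$-local* if it depends on at most $\kappa$ seeds. We require that $\tilde{\mathbb E}f^2\ge0$ for every sum $f$ of $\kappa$-local functions. We also require that the acceptance indicator of each test, in each configuration, has $\tilde{\mathbb E}$-value 1.

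On any set of at most $\kappa$ seeds, $\tilde{\mathbb E}$ is the expectation of a true probability distribution. These *local distributions* agree on their overlaps.

### 2.4. Gaussian smoothing

For a bounded function $f$ on Euclidean space and $0<\delta<1$, put $Uf(g)=\mathbb Ef(\sqrt{1-\delta}\,g+\sqrt\delta\,g')$, where $g'$ is a standard Gaussian vector. We use the Poincaré inequality $\mathrm{Var}f\le\mathbb E\|\nabla f\|^2$ for Lipschitz $f$, and the pointwise bound

$$\|\nabla Uf\|^2\le U(f^2)/\delta. \tag{2}$$

To see (2), integrate by parts to get $\nabla Uf(g)=\sqrt{(1-\delta)/\delta}\;\mathbb E[f(\sqrt{1-\delta}\,g+\sqrt\delta\,g')\,g']$, and apply Bessel's inequality.

### 2.5. The low-degree test

A *line table* $A$ assigns a polynomial of degree at most $m$ to each affine line $\ell\subseteq\mathbb F_q^m$. Below, $(\ell,z)$ is a uniform line together with a uniform point on it.

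**Fact 1** (Arora and Sudan [2]). *There is an absolute constant $C_0\ge1$ with the following property. Let $m\ge2$, $0<\alpha\le1/2$, and let $q\ge(m/\alpha)^{C_0}$ be prime. If $f:\mathbb F_q^m\to\mathbb F_q$ and a line table $A$ satisfy $\Pr[A(\ell)(z)=f(z)]\ge\alpha$, then $f$ agrees with a polynomial of total degree at most $m$ on at least an $\alpha^{C_0}$ fraction of the points.*

## 3. Overview of the proof

We first build a test system that is far from satisfiable but has a local solution of linear order. Its tests come from a single face of a bounded-degree complex. The number of configurations is therefore linear in the size of the complex, although the tests look almost independent in the sense of Definition 1.

Next we distribute the slots among $d$ *blocks*, giving each slot to two of them. A vertex of the graph specifies a configuration and a bounded random weight function for each block. The *score* of a labeling is the sum of its weights, and typically has magnitude about $\sqrt d$. Adjacent vertices are forced to have nearly opposite scores. The local solution selects the vertices whose score exceeds $\epsilon\sqrt d$, and these are almost half of all vertices.

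A true independent set gives an odd Lipschitz function of large variance. Its gradient points toward a label in many blocks, and these labels fit into one accepted labeling. This is not yet an assignment, because the label of a variable may depend on the whole configuration.

To remove the dependence we allow blocks to be erased. A coordinate can be changed almost for free once the blocks that use it are erased. After smoothing, each block affects the gradient in only a few other blocks. This holds at *every* point, which is where we use the fact that an independent set violates no edge at all. Since the slots are distributed at random, some test has the following property: whichever coordinate we change, each of its slots keeps a block whose gradient is unaffected. Lemma 2 then confines the labels to short lists that depend only on the variables. This contradicts the small value of the test.

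## 4. Main theorem

The first lemma supplies the test system, and the second turns it into a graph.

**Lemma 3.** *Let $T\ge2$ and $0<\mu\le1/2$. There is $B=2^{(T\log(1/\mu))^{O(1)}}$ such that for every real $n'\ge B$ there is a test system with $T$ tests, with $n'/B\le|X|\le n'$, and with a local solution of order $n'/B$, in which*

*(a) $|\Sigma|\le B$, and every configuration has at most $B$ neighbors;*

*(b) for every slot $\sigma$, the configuration conditioned on any value of $\mathrm{var}_\sigma$ is $\mu$-product;*

*(c) every test has value less than $\mu$.*

**Lemma 4.** *For $0<\epsilon\le1/2$ there are $T\ge2$ and $\mu\le1/2$, with $T$ and $\log(1/\mu)$ at most $\epsilon^{-O(1)}$, such that the following holds. For every $B\ge2$ there is $Z=2^{(\log B/\epsilon)^{O(1)}}$ such that, if a system with $T$ tests satisfies (a)–(c) and has a local solution of order $\kappa$, then for every $n\ge Z|X|$ there is a simple $n$-vertex graph with*

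- *maximum degree at most $Zn/|X|$,*
- *independence number $O(\epsilon)n$, and*
- *a level-$r$ solution of value at most $(1/2+O(\epsilon))n$ whenever $1\le r\le\kappa/(12T)-1$.*

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/2$, let $Q=2^{\epsilon^{-C}}$, and let $n\ge Q$. Then some simple graph on $n$ vertices, of maximum degree at most $Q$, has no vertex cover smaller than $(1-\epsilon)n$ but has a level-$\lfloor n/Q\rfloor$ solution of value at most $(1/2+\epsilon)n$.*

*Proof.* Take $T,\mu$ from Lemma 4, then $B$ from Lemma 3, and then $Z$ from Lemma 4. Both $B$ and $Z$ are at most $2^{\epsilon^{-O(1)}}$. Apply Lemma 3 with $n'=n/Z$, and pass the resulting system to Lemma 4. The graph has maximum degree at most $Z^2B$, and its solution lasts for $n/(12TZB)-1$ rounds. Rescaling $\epsilon$ by a constant and taking $C$ large gives the statement. ∎

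The gap of this graph is at least $(1-\epsilon)/(1/2+\epsilon)\ge2-6\epsilon$. Setting $\epsilon=(\log(n/r))^{-1/C}$ gives the left inequality of (1), which is trivial if this $\epsilon$ exceeds $1/2$.

### 4.1. Proof of Lemma 4: Constructing the graph

We give each slot $\sigma$ a set $\mathrm{car}(\sigma)\subseteq[d]$ of one or two blocks, called its *carriers*. For a test $t'$, let $E(\sigma,t')$ be the union of $\mathrm{car}(\sigma')$ over the slots $\sigma'\ne\sigma$ of $t'$. Thus $|E(\sigma,t')|\le6$. Given sets $\Gamma(1),\dots,\Gamma(d)\subseteq[d]$, write $\Gamma(E)=\bigcup_{i\in E}\Gamma(i)$.

**Lemma 5.** *Let $0<\beta\le1$, and let $K\ge1$ be an integer. There is $d_0=(2K/\beta)^{O(1)}$ such that, for every square $d\ge d_0$ and $T=d^{3/2}$, carriers can be chosen with the following property. For every $J\subseteq[d]$ with $|J|\ge\beta d$, and all sets $\Gamma(i)$ of size at most $K$, there is a test each of whose slots $\sigma$ satisfies*

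$$\mathrm{car}(\sigma)\subseteq J\qquad\text{and}\qquad \mathrm{car}(\sigma)\not\subseteq\Gamma(E(\sigma,t'))\quad\text{for every }t'\in[T]. \tag{3}$$

The proof is in Appendix B.

**Parameters.** Put $\delta=\epsilon^3/32$, $\beta=\delta/2$, and $K=\lceil2^{18}\delta^{-8}\rceil$. Let $d$ be the least square that is at least $\max(d_0,4/\epsilon^2)$. Let $T=d^{3/2}$, and fix carriers as in Lemma 5. Put

$$R=\epsilon\sqrt d,\qquad L=\frac{64}{\delta^2},\qquad \tau=\frac{\delta}{18T^2L},\qquad L^*=4L\tau^{-6T},\qquad \mu=\min\Big\{\frac{\tau^{3T}}{18T^2},\ \frac{\delta}{2T(L^*)^3}\Big\}.$$

None of these depends on the alphabet, and $T,\log(1/\mu)\le\epsilon^{-O(1)}$.

Now let a test system be given. For a labeling $a$ of the slots, let $a_j$ be the tuple of labels on the slots carried by block $j$. Assign a unit vector $\psi(b)\in\mathbb R^M$ to every tuple $b$ over $\Sigma$ of length at most $3T$, so that

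$$|\psi(b)\cdot\psi(b')|\le\delta^2/32\qquad(b\ne b'). \tag{4}$$

Normalized random sign vectors achieve this with $M=O(T\delta^{-4}\log B)$.

**States.** A *state* is a triple $s=(x,\xi,g)$ with $x\in X$, $\xi\in\{0,1\}^d$, and $g=(g_1,\dots,g_d)\in(\mathbb R^M)^d$. Block $j$ is *erased* if $\xi_j=0$. In a *random state* the three components are independent: $x$ is uniform, each block is erased independently with probability $\delta$, and $g$ is standard Gaussian. Let $\mathrm{clip}(u)=\max(-1,\min(1,u))$. The *score* of a labeling $a$ is

$$\Phi_s(a)=\sum_{j=1}^d\xi_j\,\mathrm{clip}\big(g_j\cdot\psi(a_j)\big).$$

The state $-s=(x,\xi,-g)$ has score $-\Phi_s$.

We allow two kinds of moves between states.

1. We may move between any two states $s,s'$ with the same configuration $x$, at cost $\max_{a\in\Omega(x)}|\Phi_s(a)-\Phi_{s'}(a)|$.
2. We may move from $(x,\xi,g)$ to $(x',\xi,g)$ at cost $\delta^2/8$, provided that $x,x'$ are neighbors and every slot with $\mathrm{var}_\sigma(x)\ne\mathrm{var}_\sigma(x')$ has all its carriers erased.

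Let $\mathrm{dist}(s,s')$ be the infimum of the total cost of a sequence of moves from $s$ to $s'$. Negation preserves this distance.

**Vertices and edges.** Round each real coordinate of $g$ to the nearest multiple of $1/(dM)$ in $[-dM/\epsilon,dM/\epsilon]$. We call the results *grid states*. By Chebyshev's inequality, all coordinates of a random state lie in this interval except with probability $\epsilon/2$. When they do, rounding changes the score of every labeling by at most 1.

The *weight* of a grid state is the probability that a random state rounds to it. Each configuration has $Z_0=2^{(\log B/\epsilon)^{O(1)}}$ grid states. Two distinct grid states $s,s'$ are *adjacent* if

$$\mathrm{dist}(s,-s')\le2R.$$

A grid state is *degenerate* if $\mathrm{dist}(s,-s)\le2R$.

To obtain $G$, replace each grid state of weight $w$ by $\lfloor wn\rfloor$ or $\lceil wn\rceil$ copies, so that there are $n$ copies in all. Join two copies when their states are adjacent. We take $Z\ge Z_0/\epsilon$. Then every set of grid states has $n$ times its weight in copies, up to an error of $Z_0|X|\le\epsilon n$.

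Each configuration accounts for at most $2n/|X|$ vertices. The configurations of adjacent states are connected by at most $8(2R+1)/\delta^2$ neighbor steps. The degree bound therefore holds once $Z\ge2(B+1)^{8(2R+1)/\delta^2}$, which is within the size allowed for $Z$.

### 4.2. Proof of Lemma 4: The Lasserre solution

Fix a configuration and any labeling $a$. Over the choice of $\xi$ and $g$, the score is a sum of $d$ independent symmetric variables, each bounded by 1 and of variance at least $1/4$. By the Berry–Esseen theorem it lies in $[-R-1,R+1]$ with probability $O(\epsilon)$. Hence the rounded state $s$ satisfies

$$\Pr[\Phi_s(a)>R]\ge\tfrac12-O(\epsilon),\qquad \Pr[|\Phi_s(a)|\le R]=O(\epsilon). \tag{5}$$

The seeds determine labels for the variables named by a configuration. We may therefore regard $\Phi_s$ as a $6T$-local function of the seeds. We claim that, almost surely under the local distributions,

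$$|\Phi_s-\Phi_{s'}|\le\mathrm{dist}(s,s'). \tag{6}$$

A move of the first kind changes the score by at most its cost, because the labeling lies in $\Omega(x)$ almost surely. A move of the second kind does not change the score. For a sequence $s_0,s_1,\dots$ of moves, argue by induction, using at step $i$ the local distribution on the seeds of $s_0,s_i,s_{i+1}$. There are at most $18T\le\kappa$ such seeds. Local distributions have finite support, so we may pass to the infimum. This proves (6).

For each copy $i$ of a grid state $s$, substitute $y_i=\mathbf 1[\Phi_s>R]$. Monomials of degree at most $2r$ become $\kappa$-local functions, so conditions 1 and 2 of section 2.1 hold. If $s,s'$ are adjacent, then (6) gives $\Phi_s+\Phi_{s'}\le2R$ almost surely, which proves condition 3. By (5) the value of this solution is at most $(1/2+O(\epsilon))n$.

Finally, a degenerate state has $|\Phi_s|\le R$ almost surely, again by (6). The second bound in (5) shows that degenerate states have total weight $O(\epsilon)$.

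Here we assumed $\kappa\ge24T$. Otherwise the last assertion of Lemma 4 is vacuous, and a disjoint union of cliques of size $\Theta(1/\epsilon)$ proves the lemma.

### 4.3. Proof of Lemma 4: Bounding independent sets

It suffices to show that no independent set $A$ of nondegenerate grid states has weight at least $\epsilon$. Suppose that one does, and define on all states

$$F(s)=\tfrac12\min\{\mathrm{dist}(s,-A),2R\}-\tfrac12\min\{\mathrm{dist}(s,A),2R\}.$$

This function is bounded, odd, and 1-Lipschitz, and it equals $R$ on $A$. A random state is within distance 1 of $A$ with probability at least $\epsilon/2$. Since $R\ge2$,

$$\mathbb EF^2\ge\epsilon R^2/8=4\delta d. \tag{7}$$

Moves of the first kind show that flipping one bit of $\xi$ changes $F$ by at most 1. They also show that $F(x,\xi,\cdot)$ is 1-Lipschitz for the seminorm

$$\|g\|_x=\max_{a\in\Omega(x)}\sum_j|g_j\cdot\psi(a_j)|.$$

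For $E\subseteq[d]$, let $F_E(x,g)$ be the average of $F(x,\xi,g)$ over a random $\xi$ in which the blocks of $E$ are additionally erased. Put $H_E=UF_E$, where $U$ acts on $g$, and put $H=H_\emptyset$. Each $H_E(x,\cdot)$ is smooth and 1-Lipschitz for $\|\cdot\|_x$. Writing $\nabla_j$ for the gradient in $g_j$, we have in particular $\|\nabla_jH_E\|\le1$.

**Claim 1.** *With probability at least $\delta$ over $(x,g)$, there are $a\in\Omega(x)$ and a set $J$ of at least $\delta d/2$ blocks such that $|\nabla_jH\cdot\psi(a_j)|\ge\delta/2$ for all $j\in J$.*

*Proof.* The value $H(x,g)$ is the conditional mean of $F(x,\xi,\sqrt{1-\delta}\,g+\sqrt\delta\,g')$ given $(x,g)$. In the conditional variance, the bits $\xi$ contribute at most $\delta d$ by the Efron–Stein inequality. The vector $g'$ contributes at most $\delta d$ by the Poincaré inequality. So (7) gives $\mathbb EH^2\ge2\delta d$.

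Since $H$ is odd in $g$, the Poincaré inequality now gives $\mathbb E\|\nabla H\|^2\ge2\delta d$. As $\|\nabla H\|^2\le d$ always, we have $\|\nabla H\|^2\ge\delta d$ with probability at least $\delta$.

At such a point, differentiate $H$ in the direction $\nabla H$. The Lipschitz property gives $\|\nabla H\|^2\le\|\nabla H\|_x$. Hence some $a\in\Omega(x)$ has $\sum_j|\nabla_jH\cdot\psi(a_j)|\ge\delta d$. Every term is at most 1, so at least $\delta d/2$ terms are at least $\delta/2$. ∎

**Claim 2.** *For every $(x,g)$ there are sets $\Gamma(1),\dots,\Gamma(d)$ of size at most $K$ such that*
$$\|\nabla_jH_E-\nabla_jH\|\le\delta/8\qquad\text{whenever }|E|\le6\text{ and }j\notin\Gamma(E).$$

*Proof.* For $I\subseteq[d]$ put $D_I=\sum_{E\subseteq I}(-1)^{|E|}F_E$. Möbius inversion gives

$$H_E-H=\sum_{\emptyset\ne I\subseteq E}(-1)^{|I|}\,UD_I. \tag{8}$$

Fix $(x,g)$. Let $\hat F(I)$ be the coefficients of $\xi\mapsto F(x,\xi,g)$ in the orthonormal basis $\prod_{i\in I}(\xi_i-1+\delta)/\sqrt{\delta(1-\delta)}$. For a function $f$ of one bit we have $\mathbb Ef-f(0)=(1-\delta)(f(1)-f(0))$, while its nonconstant coefficient is $\sqrt{\delta(1-\delta)}\,(f(1)-f(0))$. Applying this in each coordinate of $I$ yields

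$$D_I=\big((1-\delta)/\delta\big)^{|I|/2}\,\hat F(I).$$

Flipping bit $i$ changes $F$ by at most 1, so $\sum_{I\ni i}\hat F(I)^2\le\delta$. Therefore $\sum_{I\ni i,\,|I|\le6}D_I^2\le\delta^{-5}$ at every point. By (2), at every point,

$$\sum_{I\ni i,\ |I|\le6}\ \sum_{j}\|\nabla_jUD_I\|^2\le\delta^{-6}. \tag{9}$$

Let $\Gamma(i)$ consist of the blocks $j$ for which $\|\nabla_jUD_I\|\ge\delta/512$ for some $I\ni i$ with $|I|\le6$. By (9), $|\Gamma(i)|\le2^{18}\delta^{-8}$. If $j\notin\Gamma(E)$, then each of the at most 63 terms in (8) has $j$th gradient of norm less than $\delta/512$. ∎

Fix $g$ so that the conclusion of Claim 1 holds for at least a $\delta$ fraction of the configurations. For each of them, apply Lemma 5 to the set $J$ of Claim 1 and the sets $\Gamma(i)$ of Claim 2. Some fixed test $t$ is returned for at least a $\delta/T$ fraction of all configurations. Call these configurations *good*, and write $a(x)$ for the labeling that Claim 1 supplies.

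**Claim 3.** *For each slot $\sigma$ of $t$ and each variable $\nu$ in its range, there is a list $\Lambda(\nu)$ of at most $L^*$ labels, such that*
$$\Pr_x\big[x\text{ is good and }a(x)_\sigma\notin\Lambda(\mathrm{var}_\sigma(x))\big]\le\delta/(6T).$$

*Proof.* Work in $X_\nu=\{x:\mathrm{var}_\sigma(x)=\nu\}$, which is $\mu$-product by (b). Fix a coordinate $i$. Let $t'$ be the test to which it belongs, and put $E=E(\sigma,t')$. For $x\in X_\nu$, let $x^*$ be the first element of $X_\nu$, in some fixed order, that agrees with $x$ outside coordinate $i$. Define

$$\Lambda_i(x)=\big\{b_\sigma:\ j\in\mathrm{car}(\sigma),\ b\text{ is a tuple of labels for block }j,\ |\nabla_jH_E(x^*,g)\cdot\psi(b)|\ge\delta/4\big\}.$$

This set does not depend on $x_i$.

We first bound its size. Suppose that $h$ tuples pass the threshold for one block $j$, and add up their vectors $\psi(b)$ with suitable signs. Using $\|\nabla_jH_E\|\le1$ and (4), we get $h^2\delta^2/16\le h+h^2\delta^2/32$. Thus $h\le32/\delta^2$, and $|\Lambda_i(x)|\le L$.

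Now let $x$ be good, and put $a=a(x)$. By (3), some carrier $j$ of $\sigma$ lies in $J$ and outside $\Gamma(E)$. Claims 1 and 2 give
$$|\nabla_jH_E(x,g)\cdot\psi(a_j)|\ge3\delta/8.$$
The configurations $x$ and $x^*$ can name different variables only in slots of $t'$ other than $\sigma$. All carriers of those slots lie in $E$. Moves of the second kind therefore show that $|F_E(x,\cdot)-F_E(x^*,\cdot)|\le\delta^2/8$ everywhere. By (2), the gradients of $H_E$ at $(x,g)$ and at $(x^*,g)$ differ in norm by at most $\delta/8$. Hence $a_\sigma\in\Lambda_i(x)$.

This holds for every coordinate $i$. Apply Lemma 2 to the $3T$ coordinates, which our choice of $\mu$ permits. It gives a list of size at most $L^*$ and an error probability of at most $3T\tau L=\delta/(6T)$. Averaging over $\nu$ finishes the proof. ∎

By Claim 3, with probability at least $\delta/T-3\delta/(6T)=\delta/(2T)$, the lists of the three variables of test $t$ contain an accepted triple. Assign each variable an independent random member of its list, or an arbitrary label if the list is empty. Test $t$ then accepts with probability at least $\delta/(2T(L^*)^3)\ge\mu$. This contradicts (c) and proves Lemma 4. ∎

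### 4.4. Proof of Lemma 3: Constructing the test system

We place a polynomial at each vertex of a complex and a random linear equation on certain edges. The tests check these equations through short local views of the polynomials.

**Parameters.** Put
$$\alpha=\mu/8,\qquad \rho=\alpha^{C_0},\qquad \theta=\mu\rho^2/32.$$
Apply Lemma 1 with $k=2T$ and with $\lambda\le\mu/4$ chosen so that $32\lambda\log D\le\theta$. Since $\log D=O(k^3\log(k/\lambda))$, we may take $1/\lambda=(T/\mu)^{O(1)}$. Let $q$ be a prime of size $(DT/\theta)^{O(1)}$, large enough for the inequalities below. The part size $N$ will be chosen at the end, with $N\ge\max(2D,6/\lambda)$.

Write a face as $(u_1,v_1,\dots,u_T,v_T)$, and let $G_t$ be the regular bipartite graph formed by the pairs $u_tv_t$. These $T$ graphs are vertex-disjoint, and each has normalized second singular value at most $\lambda$. Let $\Delta\le D$ be the degree of $G_t$. We suppress the dependence on $t$ of $\Delta$ and of the integer $m$ below.

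Summing the squared singular values gives $N/\Delta\le1+N\lambda^2$. Since $N\ge2\Delta$, this implies $\lambda\Delta\ge1/(2\lambda)\ge1$. Let $m$ be least with $2^m\ge4\lambda\Delta$. Then $2\le m\le\log D$, and

$$4\lambda\Delta\le2^m,\qquad m2^m\le8\lambda\Delta\log D\le\theta\Delta/4. \tag{10}$$

**The equations.** Properly color the edges of $G_t$ with $\Delta$ elements of $\mathbb F_q$. To an edge $e$ of color $\gamma$ attach the point
$$w_e=(\gamma,\gamma^2,\gamma^4,\dots,\gamma^{2^{m-1}})\in\mathbb F_q^m.$$
Each vertex $u$ has an unknown polynomial $P_u$ on $\mathbb F_q^m$ of total degree at most $m$. Each edge $e=uv$ has the equation

$$P_u(w_e)-P_v(w_e)=c_e. \tag{11}$$

On the curve through the points $w_e$, the multilinear monomials restrict to $1,\gamma,\dots,\gamma^{2^m-1}$. Hence the evaluations $P_u(w_e)$ at any $2^m$ or fewer edges incident to $u$ are linearly independent. On the other hand, every $P_u$ restricts to a polynomial of degree at most $m2^{m-1}$ on the curve. So there are at most $q^{m2^m}$ possible restrictions.

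Choose the $c_e$ independently and uniformly, and put $h=\lceil\theta N\Delta\rceil$. By (10), the probability that some choice of polynomials satisfies $h$ equations of $G_t$ is at most

$$q^{2Nm2^m}\binom{N\Delta}{h}q^{-h}\le\Big(\frac{3}{\theta\sqrt q}\Big)^h<\frac1T.$$

We can therefore fix the $c_e$ so that, in every $G_t$, *every choice of polynomials satisfies less than a $\theta$ fraction of the equations.*

**The tests.** A configuration consists of a face and, for each $t$, a line $\ell_t\subseteq\mathbb F_q^m$ with a point $z_t\in\ell_t$. The three coordinates of test $t$ are $u_t$, $v_t$, and $(\ell_t,z_t)$.

Put $e=u_tv_t$, and let $\Pi$ be the affine span of $\ell_t$ and $w_e$. The three slots name the variables
$$(u_t,z_t),\qquad(v_t,z_t),\qquad(e,\Pi).$$
The first two take labels $b,b'\in\mathbb F_q$. The third takes a pair $(p,p')$ of polynomials of degree at most $m$ on $\Pi$. The test accepts if

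$$p(z_t)=b,\qquad p'(z_t)=b',\qquad p(w_e)-p'(w_e)=c_e.$$

We encode all labels in one alphabet of size $q^{O(\log^2D)}$ and reject invalid encodings.

**Property (b).** Conditioning on a variable fixes one or two vertices of the face. Given those vertices, it imposes a condition on $(\ell_t,z_t)$ alone. The face therefore remains $\lambda$-product. The $T$ line–point coordinates remain independent of the face and of each other.

**Property (c).** Suppose that some assignment passes test $t$ with probability at least $\mu$. Let $f_u(z)$ be the label of $(u,z)$. Let $\mathcal P_u$ be the set of polynomials of degree at most $m$ that agree with $f_u$ on at least a $\rho/2$ fraction of the points. Distinct polynomials agree on at most an $m/q$ fraction, so inclusion–exclusion gives $|\mathcal P_u|\le4/\rho$. Let $W_u$ be the set of points where $f_u$ agrees with some member of $\mathcal P_u$.

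Redefine $f_u$ on $W_u$ to be the $(m+1)$st power of the first coordinate. The new function agrees with every polynomial of degree at most $m$ on less than a $\rho/2+(m+1)/q<\rho$ fraction of the points. By Fact 1, every line table $A$ satisfies

$$\Pr[A(\ell)(z)=f_u(z)\text{ and }z\notin W_u]<\alpha. \tag{12}$$

Fix an edge $e=uv$. Restricting the label $(p,p')$ of $(e,\Pi)$ to $\ell$ defines two line tables, and (12) applies to both. The span $\Pi$ is a plane except with probability at most $1/q$. Given such a plane, $z$ is uniform on $\Pi\setminus\{w_e\}$. So for each $P\in\mathcal P_u$, the probability that $p\ne P|_\Pi$ but $p(z)=P(z)$ is at most $2m/q$. The same holds for $p'$ and $\mathcal P_v$.

These exceptional events have total probability at most $2\alpha+1/q+16m/(\rho q)\le\mu/2$. Outside them, acceptance implies that $p$ and $p'$ are restrictions of members of $\mathcal P_u$ and $\mathcal P_v$, and those members satisfy (11). Such a pair therefore exists for at least a $\mu/2$ fraction of the edges. Choosing a random member of each nonempty $\mathcal P_u$ satisfies an expected fraction of at least $(\mu/2)(\rho/4)^2=\theta$ of the equations. This contradicts the choice of the $c_e$.

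**The local solution.** We follow Grigoriev [9], Schoenebeck [22], and Tulsiani [24]. The seeds are the polynomials $P_u$, and the labels are their evaluations and restrictions. With these labels, a test accepts exactly when its equation (11) holds.

The *support* of a linear form in the coefficients of the seeds is the set of seeds on which it depends. For a weighting $\eta$ of the edges of $\bigcup_tG_t$ by elements of $\mathbb F_q$, put
$$\phi_\eta=\sum_{e=uv}\eta_e\big(P_u(w_e)-P_v(w_e)\big),\qquad c_\eta=\sum_e\eta_ec_e.$$
Let $V(\eta)$ be the set of endpoints of the edges of nonzero weight. We claim that

$$|V(\eta)|\le\lambda N\quad\Longrightarrow\quad|\mathrm{supp}\,\phi_\eta|\ge|V(\eta)|/2. \tag{13}$$

It suffices to check this within each $G_t$. By the expander mixing lemma, a set $S$ of at most $\lambda N$ vertices spans at most $\lambda\Delta|S|$ edges. By (10), at least half of its vertices then have at most $2^m$ neighbors in $S$. For $S=V(\eta)$, each such vertex lies in the support of $\phi_\eta$, by the linear independence noted above. This proves (13).

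Call $\eta$ *short* if $|V(\eta)|\le\lambda N/3$. Applying (13) to a difference of weightings shows that a form equals $\phi_\eta$ for at most one short $\eta$. Let $\zeta=\exp(2\pi\mathrm i/q)$. Define $\tilde{\mathbb E}$ on the characters $\zeta^\phi$ by

$$\tilde{\mathbb E}\,\zeta^{\phi}=\begin{cases}\zeta^{c_\eta}&\text{if }\phi=\phi_\eta\text{ for a short }\eta,\\0&\text{otherwise.}\end{cases}$$

This functional is real on real functions, and $\tilde{\mathbb E}1=1$. Every weighting of a single edge is short, so the indicator of (11) has $\tilde{\mathbb E}$-value 1.

It remains to check positivity at order $\kappa=\lambda N/12$. Among forms with support of size at most $\kappa$, write $\phi\sim\phi'$ if $\phi-\phi'=\phi_\eta$ for a short $\eta$. This relation is transitive. Indeed, the sum of the two short weightings involved touches at most $2\lambda N/3$ vertices, and its form has support of size at most $2\kappa$. By (13) it touches at most $4\kappa=\lambda N/3$ vertices, so it is short.

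Choose a representative in each equivalence class, and let $\eta(\phi)$ be the short weighting whose form is $\phi$ minus its representative. If $f=\sum_\phi\hat f(\phi)\zeta^\phi$ is a real sum of $\kappa$-local functions, then

$$\tilde{\mathbb E}f^2=\sum_{\text{classes }\mathcal C}\Big|\sum_{\phi\in\mathcal C}\hat f(\phi)\,\zeta^{c_{\eta(\phi)}}\Big|^2\ge0.$$

**Size and property (a).** Put $D'=Dq^{2T\log D}$. Then $N\le|X|\le D'N$, and each configuration has at most $3TD'$ neighbors. Let $N$ be the largest size in Lemma 1 with $D'N\le n'$, so that $N\ge n'/(DD')$. The quantities $D$, $D'$, $|\Sigma|$, and $1/\lambda$ are all at most $2^{(T\log(1/\mu))^{O(1)}}$. For a large enough $B$ of this form, $N$ exists and satisfies $N\ge\max(2D,6/\lambda)$, and all the stated bounds hold. ∎

## 5. Discussion and open problems

The lower bounds tabulated in [8] were mutually incomparable. Theorem 1 has the largest gap, the strongest hierarchy, and a linear number of rounds simultaneously; see Table 1.

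**Table 1.** *Some integrality gaps for Vertex Cover. In the first five rows $\epsilon$ is fixed.*

| System | Gap | Rounds | Source |
|---|---|---|---|
| $LS$ | $2-\epsilon$ | $\Omega(n)$ | [23] |
| Sherali–Adams | $2-\epsilon$ | $n^{\delta(\epsilon)}$ | [6] |
| $LS_+$ | $2-\epsilon$ | $\Omega(\sqrt{\log n/\log\log n})$ | [8] |
| Lasserre | $7/6-\epsilon$ | $\Omega(n)$ | [22] |
| Lasserre | $1.36$ | $n^{\delta}$ | [24] |
| Lasserre | $2-\epsilon$ | $n/2^{\mathrm{poly}(1/\epsilon)}$ | Theorem 1 |

The theorem remains true if the bound on the objective is imposed as a constraint of the relaxation. Estimate (5) holds for each configuration and each labeling. Hence $\sum_iy_i-(1/2-O(\epsilon))n$ is a sum of nonnegative $6T$-local functions, and its product with $f^2$ has nonnegative $\tilde{\mathbb E}$-value whenever $\deg f\le r$.

The main remaining question is the exponent. The algorithm of [19] suggests that the truth may be $2-(\log(n/r))^{-1/2+o(1)}$ throughout the range. Our argument loses polynomial factors in the exponent at three places: the number of blocks, the dimension $M$, and the degree of the complex.

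Our graphs are obtained by the probabilistic method, and explicit ones would be of interest. Finally, we prove nothing here about algorithms outside the hierarchies. Section 4.3 uses only properties (a)–(c), so test systems of nearly linear size that encode 3SAT would be the natural route to a trade-off of this shape for all algorithms.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We use the following result of [15]; see also the exposition in [12]. Let $p\ge4k^2$ be prime and let $s\ge k$. The group $\mathrm{SL}_k(\mathbb F_p[z]/(z^s))$ acts on a pure $k$-partite complex, preserving the parts and acting transitively on the top faces. The parts have equal size. Each vertex lies in the same number of top faces, and this number is at most $p^{k^3}$ and independent of $s$. The weighted graph of every link, including that of the empty face, has second eigenvalue at most $1/(\sqrt p-k+2)\le2/\sqrt p$. Increasing $s$ by one multiplies the size of the parts by $p^{k^2-1}$.

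Choose $p$ between $(2k/\lambda)^2$ and $2(2k/\lambda)^2$. Only the product property needs proof. Consider a link with $k'$ parts. Let $f$ and $g$ be functions of mean 0 and variance 1 on two of the parts, and extend them by zero to the others. The resulting function has mean 0 and Rayleigh quotient $\mathbb E[fg]/(k'-1)$. Thus $\mathbb E[fg]\le2k/\sqrt p\le\lambda$. The same argument applies to $-g$. ∎

*Proof of Lemma 2.* Let $\mathsf P_i$ be conditional expectation given all coordinates except $x_i$. Let $\mathsf E_i$ be conditional expectation given $x_1,\dots,x_i$. We first show that, in $L_2$ operator norm,

$$\|\mathsf P_1\cdots\mathsf P_h-\mathsf E_0\|\le h^2\lambda. \tag{14}$$

Let $f'=(\mathsf E_i-\mathsf E_{i-1})f$. Given $x_1,\dots,x_{i-1}$, this is a function of $x_i$ with mean zero. Reveal $x_{i+1},\dots,x_h$ one at a time. By Definition 1, each step changes the conditional expectation of $f'$ by at most $\lambda\|f'\|$ in norm. Hence $\|\mathsf P_i\mathsf E_i-\mathsf E_{i-1}\|\le h\lambda$. Since $\mathsf E_h$ is the identity, telescoping gives (14).

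For a label $b$, let $A_b=\{x:b\in\bigcap_i\Lambda_i(x)\}$. An *$i$-line* is a class of points of the support that agree outside coordinate $i$. Starting from $A_b$, repeat the following step for as long as possible. If the current set has conditional probability in $(0,\tau)$ on some line, delete its points on that line. Call what remains $A_b'$.

Each line is used at most once, and an $i$-line that is used lies inside $\{x:b\in\Lambda_i(x)\}$. The total probability deleted, summed over all $b$, is therefore at most
$$\tau\sum_i\sum_b\Pr[b\in\Lambda_i(x)]\le\tau hL.$$
So the set $\Lambda=\{b:A_b'\ne\emptyset\}$ has the required error probability.

For $b\in\Lambda$, the indicator $f$ of $A_b'$ satisfies $\mathsf P_if\ge\tau f$ pointwise for every $i$. Thus $\mathsf P_1\cdots\mathsf P_hf\ge\tau^hf$. By (14),
$$\tau^h\|f\|\le\mathbb Ef+h^2\lambda\|f\|\le\|f\|^2+\tfrac12\tau^h\|f\|.$$
It follows that $\Pr[A_b]\ge\|f\|^2\ge\tau^{2h}/4$. Since $\sum_b\Pr[A_b]\le L$, we get $|\Lambda|\le4L\tau^{-2h}$. ∎

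## Appendix B. Proof of Lemma 5

Choose two carriers for each slot, all independently and uniformly from $[d]$. Fix $J$ and $\Gamma$. Let $W$ be the set of tests whose carriers all lie in $J$. By the Chernoff bound, $|W|\ge\beta^6T/2$ except with probability $\exp(-\beta^6T/8)$.

Say that $t'$ *spoils* $t$ if some slot $\sigma$ of $t$ has $\mathrm{car}(\sigma)\subseteq\Gamma(E(\sigma,t'))$. Suppose that $|W|\ge\beta^6T/2$ and that every test in $W$ is spoiled. Draw an arc from each test in $W$ to one of its spoilers. A graph of out-degree at most one is 3-colorable once its loops are removed. So there is a set $W'$ of $h=\lceil\beta^6T/6\rceil$ tests, each of which is spoiled by itself or by a test outside $W'$.

Fix a candidate $W'$, and condition on the carriers of all tests outside it. The set $\Gamma(E(\sigma,t'))$ has at most $6K$ elements and does not depend on the carriers of $\sigma$. Hence each test of $W'$ is spoiled in the stated way with probability at most
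$$3T(6K/d)^2=108K^2/\sqrt d,$$
and these events are independent. For large enough $d_0$, the probability that such a set $W'$ exists is at most

$$\binom Th\Big(\frac{108K^2}{\sqrt d}\Big)^h\le\Big(\frac{2000K^2}{\beta^6\sqrt d}\Big)^h\le\exp(-h).$$

There are at most $2^d(d+1)^{Kd}$ choices of $J$ and $\Gamma$. The total failure probability is therefore at most $2^{d+1}(d+1)^{Kd}\exp(-\beta^6d^{3/2}/8)$. This is less than 1 for all $d\ge d_0$, for a suitable $d_0=(2K/\beta)^{O(1)}$. ∎

## Appendix C. Proof of the upper bound in (1)

We adapt the degree reduction of [4] to the hierarchy. By Halperin's rounding [11], there is $c_1>0$ such that level 1 has gap at most $2-c_1/\log\Delta$ on graphs of maximum degree $\Delta$, for all large $\Delta$. Put $\Delta=\lceil C_1(n/r)^2\rceil$ for a large constant $C_1$. If $r=1$, then $\Delta\ge n$ and we are done.

Let $r\ge2$, and take a level-$r$ solution of value $v$. Call a vertex $i$ *eligible* if $\tilde{\mathbb E}y_i\ge1/4$ and more than $\Delta$ of its neighbors $j$ have $\tilde{\mathbb E}y_j>0$. While an eligible vertex $i$ exists, sample $y_i$ from its marginal and condition the solution on the outcome. Stop after at most $r-1$ steps. Each step costs one level and preserves the expected value.

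With probability at least $1/4$, a step permanently sets more than $\Delta$ new marginals to zero. The expected number of steps is therefore at most $4n/\Delta$. So all $r-1$ steps are used with probability at most $p=8n/(\Delta r)\le8r/(C_1n)$. Hence some outcome has no eligible vertex and has value at most $v/(1-p)$.

In that outcome, the vertices with $\tilde{\mathbb E}y_i\ge1/4$ induce a graph of maximum degree at most $\Delta$. Apply Halperin's rounding to this graph. Add every other vertex to the cover, which costs at most $4/3$ times its contribution to the value. The resulting cover has size at most $(2-c_1/\log\Delta)\,v/(1-p)$. For large $C_1$ this is at most $(2-c/\log(n/r))\,v$. ∎

## References

[1] S. Arora, B. Barak, and D. Steurer, *Subexponential algorithms for unique games and related problems*, J. ACM, 62 (2015).

[2] S. Arora and M. Sudan, *Improved low-degree testing and its applications*, Combinatorica, 23 (2003), pp. 365–426.

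[3] M. Bafna, D. Minzer, and N. Vyas, *Quasi-linear size PCPs with small soundness from HDX*, with an appendix by Z. Yun, arXiv:2407.12762, 2024.

[4] N. Bansal, P. Chalermsook, B. Laekhanukit, D. Nanongkai, and J. Nederlof, *New tools and connections for exponential-time approximation*, Algorithmica, 81 (2019).

[5] B. Barak, P. Raghavendra, and D. Steurer, *Rounding semidefinite programming hierarchies via global correlation*, in Proc. FOCS, 2011.

[6] M. Charikar, K. Makarychev, and Y. Makarychev, *Integrality gaps for Sherali–Adams relaxations*, in Proc. STOC, 2009, pp. 283–292.

[7] I. Dinur and T. Kaufman, *High dimensional expanders imply agreement expanders*, in Proc. FOCS, 2017.

[8] K. Georgiou, A. Magen, T. Pitassi, and I. Tourlakis, *Integrality gaps of $2-o(1)$ for vertex cover SDPs in the Lovász–Schrijver hierarchy*, SIAM J. Comput., 39 (2010), pp. 3553–3570.

[9] D. Grigoriev, *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity*, Theoret. Comput. Sci., 259 (2001), pp. 613–622.

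[10] T. Gur, N. Lifshitz, and S. Liu, *Hypercontractivity on high dimensional expanders*, in Proc. STOC, 2022.

[11] E. Halperin, *Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs*, SIAM J. Comput., 31 (2002), pp. 1608–1623.

[12] P. Harsha and R. Saptharishi, *A note on the elementary HDX construction of Kaufman–Oppenheim*, arXiv:1912.11225, 2019.

[13] G. Karakostas, *A better approximation ratio for the vertex cover problem*, ACM Trans. Algorithms, 5 (2009).

[14] M. Kauers, R. O'Donnell, L.-Y. Tan, and Y. Zhou, *Hypercontractive inequalities via SOS, and the Frankl–Rödl graph*, Discrete Anal., 2016:4.

[15] T. Kaufman and I. Oppenheim, *Construction of new local spectral high dimensional expanders*, in Proc. STOC, 2018.

[16] S. Khot and O. Regev, *Vertex cover might be hard to approximate to within $2-\epsilon$*, J. Comput. System Sci., 74 (2008), pp. 335–349.

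[17] J. B. Lasserre, *An explicit exact SDP relaxation for nonlinear 0-1 programs*, in Proc. IPCO, 2001, pp. 293–303.

[18] M. Laurent, *A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0-1 programming*, Math. Oper. Res., 28 (2003), pp. 470–496.

[19] P. Manurangsi and L. Trevisan, *Mildly exponential time approximation algorithms for vertex cover, balanced separator and uniform sparsest cut*, in Proc. APPROX, 2018.

[20] OpenAI, *The factor-two hardness threshold for Vertex Cover*, preprint, github.com/openai/math, 2026.

[21] OpenAI, *The Unique Games Theorem*, preprint, github.com/openai/math, 2026.

[22] G. Schoenebeck, *Linear level Lasserre lower bounds for certain k-CSPs*, in Proc. FOCS, 2008, pp. 593–602.

[23] G. Schoenebeck, L. Trevisan, and M. Tulsiani, *Tight integrality gaps for Lovász–Schrijver LP relaxations of vertex cover and Max Cut*, in Proc. STOC, 2007, pp. 302–310.

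[24] M. Tulsiani, *CSP gaps and reductions in the Lasserre hierarchy*, in Proc. STOC, 2009, pp. 303–312.

[25] *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, arXiv:2612.35578, 2026.
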